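# Almost-Orthogonal Convolutions Can Be Far from All Orthogonal Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal layers are a standard building block of Lipschitz networks. Since exact orthogonality is expensive to enforce, several methods settle for layers that are almost orthogonal, most prominently the AOL layers of Prach and Lampert. For fully-connected layers the distinction is minor, because every almost-orthogonal matrix is close to an orthogonal one. In this work, we show that the corresponding statement for image convolutions is false.

Our main contribution is an explicit family of real $3\times3$ AOL convolutions with $c$ input and $2c$ output channels. They are orthogonal up to an error of $2/c$, yet their distance from every exactly orthogonal convolution of the same shape exceeds $1/100$. The same holds, with the same constants, for all larger odd kernel sizes. Within that distance the error cannot even be reduced by more than a constant factor, and $o(c)$ additional output channels do not help. The proof rests on a conservation law for orthogonal channel-doubling convolutions. In one spatial dimension no such examples exist.

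## 1 Introduction

A network whose layers are all 1-Lipschitz comes with a robustness certificate for each prediction. For the certificate to be useful, the layers must also avoid shrinking the signal. This makes *orthogonal* layers, which preserve all distances, a natural design goal.

There are two ways to pursue this goal for convolutions with small kernels. One can construct exactly orthogonal kernels [4, 5, 6], or one can accept a small error. Prach and Lampert [1] take the second route. Their *almost-orthogonal Lipschitz (AOL)* layers are certified by a closed-form rescaling and are observed to be nearly orthogonal after training.

It is natural to regard the second route as a cheap approximation to the first. That view rests on a basic question.

> *Is every almost-orthogonal convolution close to an exactly orthogonal convolution with the same kernel size and the same numbers of channels?*

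For a fixed number of channels the answer is yes, by compactness. Networks are wide, however, so what matters is whether the distance can be bounded independently of the width. If it could, a sufficiently good exact parameterization would match all almost-orthogonal layers.

In this work, we answer the question in the negative. The result (Theorem 1) has the following features.

**Standard setting.** The layers have real weights, stride 1 and a $3\times3$ kernel, or any larger odd kernel size. They double the number of channels, as is common in convolutional architectures.

**Independence of the method.** The lower bound is against all orthogonal convolutions of the given shape. No improved parameterization or orthogonalization algorithm can avoid it.

**Robustness.** Every layer in a ball of radius $1/100$ retains a fixed fraction of the original error, even on average over its singular values.

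**Explicitness.** The kernels are given by a formula, and the proof uses only elementary complex analysis.

The idea is to arrange the input channels in a chain, in which each channel passes a frequency profile on to its neighbor. We let the profile drift slightly at every link, so each link is almost orthogonal while the two ends differ by a constant. The main work is to show that no small change of the kernel, however it mixes the channels, can repair this drift.

Our examples rely on channel doubling. For two-dimensional layers with equally many input and output channels, the question remains open.

## 2 Notation and Background

We identify a stride-1 convolution of kernel size $k\times k$ with its transfer function
$$W(z,w)=\sum_{p,q=0}^{d}W_{pq}\,z^pw^q,\qquad W_{pq}\in\mathbb R^{c_O\times c_I},\qquad d=k-1 .$$
On images indexed by $\mathbb Z^2$, the Fourier transform turns the layer into multiplication by $W(z,w)$ on the torus $\mathbb T^2=\{|z|=|w|=1\}$. Its Lipschitz constant is therefore
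$$\|W\|=\max_{\mathbb T^2}\|W(z,w)\|_{\rm spec}.$$
We measure distances between layers in this norm.

The *defect* and the *total defect* of $W$ are
$$\operatorname{def}(W)=\max_{\mathbb T^2}\|W^*W-I\|_{\rm spec},\qquad \operatorname{def}_{\rm tr}(W)=\max_{\mathbb T^2}\|W^*W-I\|_{\rm tr},$$
where $\|\cdot\|_{\rm tr}$ is the sum of the singular values. Clearly $\operatorname{def}_{\rm tr}(W)\le c_I\operatorname{def}(W)$. As in [1], a layer is *orthogonal* if its Jacobian has orthonormal columns, that is, if $\operatorname{def}(W)=0$. Circular padding on $N\times N$ images with $N\ge 2k-1$ leads to the same set of orthogonal kernels.

The *AOL convolution* with parameter kernel $P$ is $W=PD$, where $D$ is diagonal and $D_{ii}^{-2}$ is the sum of the absolute values of all Fourier coefficients in row $i$ of $P^*P$. It satisfies $\|W\|\le1$ [1, Lemma 2].

The *reversal* of a real kernel $Q$ is the polynomial $\tilde Q(z,w)=z^dw^d\,Q(1/z,1/w)^\top$. On the torus it equals $z^dw^dQ^*$. For polynomials in $w$ alone we set $\tilde Q(w)=w^dQ(1/w)^\top$.

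We use three classical facts. The first two hold for every matrix norm, as one sees by applying linear functionals.

- *Maximum principle.* On the closed unit disc, the norm of a matrix polynomial is largest on the boundary.
- *Bernstein's inequality.* If $Q$ has degree at most $\ell$, then $\max_{|w|\le1}\|Q'(w)\|\le\ell\max_{|w|=1}\|Q(w)\|$.
- *Fejér–Riesz theorem.* A strictly positive cosine polynomial of degree $\ell$ equals $|h(e^{\mathrm i\theta})|^2$ for a real polynomial $h$ of degree $\ell$ without zeros in the closed unit disc.

## 3 Related work

We review prior work on exact and approximate orthogonality, followed by related questions in matrix analysis. Table 1 summarizes the answers to our question for different layer types.

**Table 1:** Worst-case distance from a layer of defect at most $\epsilon\in(0,1)$ to the nearest orthogonal layer of the same shape, over all widths.

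| Layer | Channels | Distance | Source |
|---|---|---|---|
| fully-connected | $c_O\ge c_I$ | $\le\epsilon$ | polar decomposition |
| 1D convolution | $c_O\ge c_I$ | $\le150\,\epsilon^{1/2^{k-1}}$ | Lemma 3 |
| 2D convolution | $c_O\ge k^2c_I$ | $\le2k^3\sqrt\epsilon$ | Lemma 4 |
| **2D convolution, odd $k\ge3$** | $c_O=2c_I$ | **$\ge1/100$ for every $\epsilon$** | **Theorem 1** |

### 3.1 Exactly orthogonal convolutions

Orthogonal convolutions are the paraunitary filter banks of signal processing. In one dimension they factor into elementary shifts [3]. Li et al. [4] multiply such factors in two dimensions, and they observe that their parameterization misses some orthogonal kernels. Later constructions add strides, dilations and groups [5, 6]. Methods based on the Cayley transform [7] or the matrix exponential [8] give up the small support of the resulting operator.

### 3.2 Approximately orthogonal convolutions

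Wang et al. [9] penalize the squared coefficients of $W^*W-I$. Achour et al. [10] prove that a small penalty makes the layer approximately orthogonal, independently of the image size. Sedghi et al. [11] alternate between correcting singular values and restoring the support of the kernel.

For AOL, Araujo et al. [2] show that the rescaling minimizes the Gram residual among all scalings certified by diagonal dominance. They interpret a small residual as closeness to the orthogonal matrices. This is correct, but for a convolution the nearby orthogonal matrix will in general not have a small kernel.

### 3.3 Stability of matrix relations

Whether approximate solutions of matrix equations lie near exact ones, uniformly in the dimension, is a classical topic. Voiculescu [12] found almost commuting unitary matrices that are far from commuting ones. Exel and Loring [13] explained this by the winding number of a determinant. That obstruction disappears over the reals, where almost commuting orthogonal matrices are always close to commuting ones [14].

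In physics, Read [15] studies topological obstructions to strict locality, and Ranard et al. [16] round approximate quantum cellular automata in one dimension.

### 3.4 Relation to this work

The incompleteness result of [4] concerns one parameterization, whereas we compare with the set of all orthogonal kernels. From [12, 13] we borrow two general ideas: spreading an error over a long chain, and detecting it with determinants. Our obstruction, however, is a continuous quantity instead of an integer, and it does not vanish for real weights. It is a sum over zeros of determinants, in the spirit of Abel's theorem on algebraic curves. To our knowledge, both this obstruction and the resulting separation are new.

## 4 Almost-Orthogonal Layers without Orthogonal Neighbors

This section contains our main result.

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $k\ge3$ be odd, let $n\ge2$ be even, and let $c$ be a multiple of $n$. Then there is a $k\times k$ AOL convolution $W$ with $c$ input and $2c$ output channels such that*
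$$\operatorname{def}(W)\le \frac2n ,$$
*and every $k\times k$ convolution $U$ with the same numbers of channels satisfies*
$$\|U-W\|\le\frac1{100}\quad\Longrightarrow\quad \operatorname{def}(U)\ \ge\ \frac{\operatorname{def}_{\rm tr}(U)}{c}\ \ge\ \frac{\kappa}{n}.$$
*In particular, no orthogonal convolution of this shape lies within distance $1/100$ of $W$.*

We first construct $W$, then prove the conservation law, and finally show that all layers near $W$ violate it. Throughout, we write $k=2m+1$, so that $d=2m$, and $c=rn$. The case $m=r=1$ already contains all the ideas.

### 4.1 The Layer

For $|s|\le1$ let
$$q_s(\theta)=\tfrac1{64}\big(21-20s\cos\theta+8\cos2\theta\big)=\tfrac1{64}\big(13-20s\cos\theta+16\cos^2\theta\big).$$
The last bracket lies between $27/4$ and $49$. For $i=0,\dots,n$ we set $s_i=1-2i/n$ and
$$p_i=\begin{cases}q_{s_i}&\text{for even } i,\\ 1-q_{s_i}&\text{for odd } i.\end{cases}$$
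All $p_i$ take values in $[0.1,\,0.9]$, and
$$p_i(\theta)+p_{i+1}(\theta)=1\pm\eta\cos\theta,\qquad \eta=\frac5{8n}.\tag{1}$$

By the Fejér–Riesz theorem, $p_i(\theta)=|h_i(e^{\mathrm i\theta})|^2$ for real quadratic polynomials $h_i$ without zeros in the closed unit disc. At the two ends we choose
$$h_0(v)=a(v)=\tfrac18(4-2v+v^2),\qquad h_n(v)=b(v)=a(-v),$$
whose zeros have modulus $2$. We write $h^\#(v)=v^2h(1/v)$, so that $|h^\#|=|h|$ on the unit circle.

Define four diagonal $n\times n$ matrices, with all entries evaluated at $v=w^m$:
$$\begin{aligned}H_a&=\operatorname{diag}(a,h_1,\dots,h_{n-1}),& K_a&=\operatorname{diag}(a,h_1^\#,\dots,h_{n-1}^\#),\\ H_b&=\operatorname{diag}(b,h_1,\dots,h_{n-1}),& K_b&=\operatorname{diag}(b,h_1^\#,\dots,h_{n-1}^\#).\end{aligned}$$
Let $S$ be the cyclic shift of the channels, $(Sx)_i=x_{i-1}$ with indices $0,\dots,n-1$ taken modulo $n$. Let $\gamma=12/13$ and $\sigma=5/13$, so that $\gamma^2+\sigma^2=1$. For $r=1$, our parameter kernel is
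$$P(z,w)=\begin{pmatrix}\gamma H_a-\sigma z^dH_bS\\[2pt] \sigma K_a+\gamma z^dK_bS\end{pmatrix}.\tag{2}$$
It is real and has degree $d$ in each variable. For general $r$, we replace each of the two blocks by the direct sum of $r$ copies of itself.

**Lemma 1 (Almost-Orthogonality).** *The AOL convolution with parameter kernel $P$ is $W=(1+\eta)^{-1/2}P$, and $\operatorname{def}(W)\le2/n$.*

*Proof.* It suffices to treat $r=1$. On the torus we have $K_a^*K_b=H_a^*H_b$, so the terms of $P^*P$ that involve $z^{\pm d}$ cancel. With $w^m=e^{\mathrm i\theta}$, what remains is
$$P^*P=\operatorname{diag}(p_0,\dots,p_{n-1})+S^\top\operatorname{diag}(p_n,p_1,\dots,p_{n-1})\,S=\operatorname{diag}(p_i+p_{i+1})_{i=0}^{n-1}.$$
By (1), the absolute values of the Fourier coefficients in each row sum to $1+\eta$. This gives the formula for $W$. The eigenvalues of $W^*W$ lie between $(1-\eta)/(1+\eta)$ and $1$, so the defect is at most $2\eta\le2/n$. ∎

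### 4.2 A Conservation Law

We now consider an arbitrary real $k\times k$ convolution $U$ with $c$ input and $2c$ output channels. We split it into square blocks and expand these in $z$:
$$U=\begin{pmatrix}F\\G\end{pmatrix},\qquad F=\sum_{p=0}^dF_p(w)z^p,\qquad G=\sum_{p=0}^dG_p(w)z^p.$$
We write $\tilde F_p$ and $\tilde G_p$ for the one-variable reversals of $F_p$ and $G_p$. Thus $\tilde F=\sum_p\tilde F_p\,z^{d-p}$, and likewise for $\tilde G$.

Set $\rho=20^{-1/m}$. We call $U$ *$\mu$-regular* if the smallest singular value of each of the following matrices is at least $\mu$:

- **(R1)** $F_0(w)$ and $F_d(w)$, for $|w|\le1$.
- **(R2)** $\tilde G_0(w)$ and $\tilde G_d(w)$, for $|w|=1$ and for $|w|\le\rho$.
- **(R3)** $F(z,w)$ and $\tilde G(z,w)$, for $|z|\le1$ and $|w|\le\rho$.
- **(R4)** $z^{-d}G(z,w)$ and $z^{-d}\tilde F(z,w)$, for $|z|\ge1$ and $|w|\le\rho$.

By continuity, (R4) extends to $z=\infty$, where the two matrices become $G_d(w)$ and $\tilde F_0(w)$.

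For $p\in\{0,d\}$, let $Z_p$ be the multiset of zeros of $\det\tilde G_p$ in the open unit disc. By (R2), they all have modulus greater than $\rho$. We define
$$\Phi_p(U)=\sum_{\zeta\in Z_p}\big(\zeta^m+\zeta^{-m}\big).$$

**Theorem 2 (Conservation Law).** *Let $U$ be $\mu$-regular, with $0<\mu\le1$ and $\|U\|\le2$. Then*
$$|\Phi_0(U)-\Phi_d(U)|\le840\,m\,\mu^{-4}\operatorname{def}_{\rm tr}(U).$$
*In particular, $\Phi_0(U)=\Phi_d(U)$ if $U$ is orthogonal.*

*Proof.* Put $\tau=\operatorname{def}_{\rm tr}(U)$ and $\beta=20\,m\,\mu^{-4}\tau$. We have the polynomial identity
$$\tilde FF+\tilde GG=z^dw^dI+E,\tag{3}$$
where $E$ has degree at most $2d$ in each variable and $\|E\|_{\rm tr}\le\tau$ on the torus.

*Step 1: Power sums of zeros.* For a square matrix polynomial $A(w)$ that is invertible on the circle $|w|=t$, define
$$\pi_t(A)=-\frac1{2\pi\mathrm i}\oint_{|w|=t}w^{-m}\operatorname{tr}(A^{-1}A')\,dw=\sum_{\substack{\det A(\zeta)=0\\|\zeta|>t}}\zeta^{-m}.\tag{4}$$
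Zeros are counted with multiplicity. The second equality holds because $\operatorname{tr}(A^{-1}A')=\sum_\zeta(w-\zeta)^{-1}$, and because $\frac1{2\pi\mathrm i}\oint w^{-m}(w-\zeta)^{-1}dw$ equals $0$ for $|\zeta|<t$ and $-\zeta^{-m}$ for $|\zeta|>t$. Note that $\pi_t(AB)=\pi_t(A)+\pi_t(B)$, and that multiplying $A$ by a nonzero constant does not change $\pi_t(A)$.

*Step 2: A comparison estimate.* Let $A,B,X$ be polynomials in $w$ of degree at most $2d$ with $A+B=X$. Assume that $\|A\|_{\rm spec}\le4$ and $\|X\|_{\rm tr}\le\tau$ on the unit circle. Assume also that $A^{-1}$ and $B^{-1}$ exist and have spectral norm at most $\mu^{-2}$ on a circle $|w|=t\le1$. From $A^{-1}+B^{-1}=A^{-1}XB^{-1}$ and $B'=X'-A'$ we obtain
$$\operatorname{tr}(A^{-1}A')-\operatorname{tr}(B^{-1}B')=\operatorname{tr}(A^{-1}XB^{-1}A')-\operatorname{tr}(B^{-1}X').\tag{5}$$
By the maximum principle and Bernstein's inequality, the right side has modulus at most $8d\mu^{-4}\tau+2d\mu^{-2}\tau\le\beta$ on $|w|=t$. Therefore
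$$|\pi_t(A)-\pi_t(B)|\le t^{-m}\beta.\tag{6}$$

The bound (6) also holds when $A+B=X+\alpha w^dI$ for a scalar $\alpha$, provided that $A$ and $B$ are invertible on the whole disc $|w|\le t$. Indeed, the additional terms in (5) are then holomorphic on this disc and divisible by $w^{d-1}$. Since $d-1\ge m$, they contribute nothing to the integral in (4).

*Step 3: Passing from $z=0$ to $z=\infty$.* Consider
$$\varphi(z)=\pi_\rho\big(F(z,\cdot)\big)-\pi_\rho\big(\tilde G(z,\cdot)\big),\qquad \psi(z)=\pi_\rho\big(z^{-d}G(z,\cdot)\big)-\pi_\rho\big(z^{-d}\tilde F(z,\cdot)\big).$$
By (R3) and the integral in (4), $\varphi$ is holomorphic on a neighborhood of $|z|\le1$. By (R4), $\psi$ is holomorphic on a neighborhood of $|z|\ge1$, including $z=\infty$.

For $|z|=1$ we have $\varphi(z)-\psi(z)=\pi_\rho(\tilde FF)-\pi_\rho(\tilde GG)$. Applying the second form of (6) to (3) shows that this difference has modulus at most $20\beta$. The averages of $\varphi$ and $\psi$ over the unit circle are $\varphi(0)$ and $\psi(\infty)$. Hence
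$$\big|\pi_\rho(F_0)-\pi_\rho(\tilde G_d)-\pi_\rho(G_d)+\pi_\rho(\tilde F_0)\big|\le20\beta.\tag{7}$$

*Step 4: The extreme coefficients.* The coefficients of $z^0$ and $z^{2d}$ in (3) are
$$\tilde F_dF_0+\tilde G_dG_0=E_0,\qquad \tilde F_0F_d+\tilde G_0G_d=E_{2d}.\tag{8}$$
As Fourier coefficients of $E$, both right sides have trace norm at most $\tau$ on $|w|=1$.

By (R1), (R2) and (R4), we may apply (6) to the second identity with $t=\rho$. It shows that $\pi_\rho(G_d)-\pi_\rho(\tilde F_0)$ is within $20\beta$ of $\pi_\rho(F_d)-\pi_\rho(\tilde G_0)$. Together with (7), this gives
$$|T_0-T_d|\le40\beta,\qquad\text{where}\quad T_0=\pi_\rho(F_0)-\pi_\rho(\tilde G_d),\quad T_d=\pi_\rho(F_d)-\pi_\rho(\tilde G_0).\tag{9}$$

*Step 5: Only $Z_0$ and $Z_d$ contribute.* Let $p\in\{0,d\}$. Reversal replaces the nonzero zeros of a determinant by their reciprocals. By (R1), $\det F_p$ has no zeros in the closed unit disc, so
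$$\pi_1(F_p)=\pi_\rho(F_p),\qquad\pi_1(\tilde F_p)=0.$$
By (R2) and the definition of $Z_p$,
$$\pi_1(\tilde G_p)=\pi_\rho(\tilde G_p)-\sum_{\zeta\in Z_p}\zeta^{-m},\qquad\pi_1(G_p)=\sum_{\zeta\in Z_p}\zeta^{m}.$$

On the unit circle, reversal preserves singular values. Thus (R1) and (R2) allow us to apply (6) with $t=1$ to both identities in (8). Inserting the four formulas above, we obtain
$$\Big|T_0-\sum_{Z_0}\zeta^m+\sum_{Z_d}\zeta^{-m}\Big|\le\beta,\qquad\Big|T_d-\sum_{Z_d}\zeta^m+\sum_{Z_0}\zeta^{-m}\Big|\le\beta.$$
So $T_0-T_d$ is within $2\beta$ of $\Phi_0(U)-\Phi_d(U)$. By (9), the latter has modulus at most $42\beta$, as claimed. ∎

**Discussion.** Each determinant in the proof can have $dc$ zeros. A sum over all of them can therefore change by a large amount under a small perturbation of a wide layer, and would give no width-independent obstruction. The point of Theorem 2 is that these large sums cancel. Only $Z_0$ and $Z_d$ remain, and for our layer their size does not depend on the length $n$ of the chain.

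### 4.3 Proof of Theorem 1

We need to know that all layers near $W$ are regular, and where their zeros lie.

**Lemma 2 (Regularity near $W$).** *Let $W$ be the layer of Lemma 1. Every $U$ of the same shape with $\|U-W\|\le1/100$ is $\frac1{150}$-regular. Moreover,*
$$\operatorname{Re}\zeta^m>\tfrac18\quad\text{for }\zeta\in Z_0,\qquad\qquad\operatorname{Re}\zeta^m<-\tfrac18\quad\text{for }\zeta\in Z_d.$$

The proof consists of elementary bounds on the quadratic polynomials $h_i$ and is given in the appendix.

*Proof of Theorem 1.* The bound on $\operatorname{def}(W)$ is Lemma 1. Let $\|U-W\|\le1/100$. Since $\|W\|\le1$, we have $\|U\|\le2$.

We first count the zeros. For the layer $W$, up to nonzero constants and with $v=w^m$,
$$\det\tilde G_0=\big(a^\#h_1\cdots h_{n-1}\big)(v)^{\,r},\qquad\det\tilde G_d=\big(b^\#h_1\cdots h_{n-1}\big)(v)^{\,r}.$$
The $h_i$ have no zeros in the unit disc, while $a^\#$ and $b^\#$ have two each. Hence $|Z_0|=|Z_d|=2mr$ for $W$. By Lemma 2, the matrices $\tilde G_0$ and $\tilde G_d$ stay invertible on the unit circle along the whole segment from $W$ to $U$. By the argument principle, $|Z_0|=|Z_d|=2mr$ holds for $U$ as well.

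For $0<|v|<1$ we have $\operatorname{Re}(v+1/v)=(1+|v|^{-2})\operatorname{Re}v$, and the first factor exceeds $2$. By Lemma 2, every term of $\Phi_0(U)$ therefore has real part above $1/4$, and every term of $\Phi_d(U)$ has real part below $-1/4$. Theorem 2 now gives
$$mr\le|\Phi_0(U)-\Phi_d(U)|\le840\cdot150^4\,m\operatorname{def}_{\rm tr}(U).$$
Since $r=c/n$, the theorem holds with $\kappa=(840\cdot150^4)^{-1}$. We have not tried to optimize the constants. ∎

The bound on the total defect also rules out a repair by a few auxiliary channels.

**Corollary 1 (Auxiliary Channels).** *Let $W$ be as in Theorem 1. Suppose that an orthogonal $k\times k$ convolution has $c$ input and $2c+e$ output channels, and that its first $2c$ outputs form a layer within distance $1/100$ of $W$. Then $e\ge\kappa c/n$.*

*Proof.* Write the orthogonal convolution as $\binom UQ$. On the torus, $I-U^*U=Q^*Q$ has rank at most $e$ and spectral norm at most $1$. Hence $\kappa c/n\le\operatorname{def}_{\rm tr}(U)\le e$. ∎

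In particular, for any allowance of $e=o(c)$ auxiliary channels, there remain counterexamples of arbitrarily small defect.

**Discussion.** First, Theorem 1 separates the two approaches from the introduction. AOL with $3\times3$ kernels can express layers that preserve all distances up to a factor arbitrarily close to $1$, and that no exactly orthogonal $3\times3$ layer approximates. This is a statement about expressivity in the operator norm. We do not claim that training typically finds such layers.

Second, the theorem limits orthogonalization algorithms. The Newton–Schulz step $W\mapsto\frac12W(3I-W^*W)$ moves a layer of defect $\epsilon$ by $O(\epsilon)$ and reduces the defect to $O(\epsilon^2)$, but it enlarges the kernel size to $3k-2$. No procedure that keeps the kernel size can offer a similar guarantee uniformly in the width.

Third, a small orthogonality penalty does not imply that an orthogonal kernel is nearby. For $c=n$, the squared Fourier coefficients of $W^*W-I$ sum to at most $\frac32n\eta^2<1/n$. This tends to zero even though it is not normalized by the number of channels.

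Finally, the separation carries over to other shapes. Transposing gives channel-halving layers with almost orthonormal rows that are far from all layers with orthonormal rows. The result also holds for convolutions in three or more dimensions, by setting the additional variables to $1$.

## 5 Layers That Can Be Orthogonalized

We now show that both the second spatial dimension and the limited number of output channels are needed in Theorem 1. Throughout, $0<\epsilon<1$, so a defect of at most $\epsilon$ implies $c_O\ge c_I$.

A matrix of defect at most $\epsilon$ is within $\epsilon$ of its polar factor, because $|s-1|\le|s^2-1|$ for each singular value $s$. For one-dimensional convolutions we combine this with an approximate version of the classical factorization into shifts [3].

**Lemma 3 (One-Dimensional Convolutions).** *Let $W(w)=\sum_{q=0}^dW_qw^q$ have defect at most $\epsilon$. Then there is an orthogonal convolution of the same shape within distance $150\,\epsilon^{1/2^d}$ of $W$.*

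*Proof.* Let $d\ge1$. The top coefficient of $W^*W$ is $W_0^\top W_d$, so it has norm at most $\epsilon$. Let $\Pi$ project onto the left singular vectors of $W_0$ with singular value above $\sqrt\epsilon$. Then $(I-\Pi)W_0$ has norm at most $\sqrt\epsilon$. So does $\Pi W_d$, because $\|W_0^\top y\|\ge\sqrt\epsilon\,\|\Pi y\|$ for all $y$.

Hence $X=(I-\Pi)W_0+\Pi W_dw^d$ satisfies $\|X\|\le\sqrt{2\epsilon}$, and
$$W-X=\big(\Pi+w(I-\Pi)\big)\,V$$
for a polynomial $V$ of degree at most $d-1$. The first factor is unitary on the circle. Since $\|W\|\le\sqrt2$,
$$\operatorname{def}(V)\le\epsilon+2\|W\|\|X\|+\|X\|^2\le7\sqrt\epsilon.$$

Put $\epsilon_0=\epsilon$ and $\epsilon_{i+1}=7\sqrt{\epsilon_i}$. This sequence increases, and $\epsilon_d\le49\,\epsilon^{1/2^d}$. If $\epsilon_d\le1$, we perform the above step $d$ times and replace the final constant matrix by its polar factor. Since $\epsilon_{i+1}\ge7\epsilon_i$ in this case, the total change is at most $\sum_{i<d}\sqrt{2\epsilon_i}+\epsilon_d\le2\epsilon_d$. If $\epsilon_d>1$, every orthogonal layer is within $1+\sqrt2\le3\epsilon_d$ of $W$. ∎

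**Lemma 4 (Many Output Channels).** *Let $W$ be a $k\times k$ convolution with $c_O\ge k^2c_I$ and defect at most $\epsilon$. Then there is an orthogonal convolution of the same shape within distance $2k^3\sqrt\epsilon$ of $W$.*

*Proof.* Write $W=MY$, where $M\in\mathbb R^{c_O\times k^2c_I}$ lists the coefficients and $Y$ stacks the matrices $z^pw^qI$. On the torus, $Y^*Y=k^2I$. Let $\Gamma=M^\top M$. Its norm is at most $2$, because $MM^\top$ is the average of $WW^*$.

Distribute each Fourier coefficient of $W^*W-I$ evenly over the pairs of kernel positions with the corresponding offset. This gives a symmetric block matrix $\Delta$ with $Y^*\Delta Y=W^*W-I$. Each block has norm at most $\epsilon$, so $\|\Delta\|_{\rm spec}\le k^2\epsilon$. The matrix
$$\Gamma_1=\frac{\Gamma-\Delta+k^2\epsilon I}{1+k^4\epsilon}$$
is then positive semidefinite, with $Y^*\Gamma_1Y=I$ and $\|\Gamma_1-\Gamma\|_{\rm spec}\le4k^4\epsilon$.

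Since $c_O\ge k^2c_I$, we can write $M=O\,\Gamma^{1/2}$ with $O^\top O=I$. The convolution $O\,\Gamma_1^{1/2}Y$ is orthogonal. By the standard bound $\|\Gamma_1^{1/2}-\Gamma^{1/2}\|_{\rm spec}\le\|\Gamma_1-\Gamma\|_{\rm spec}^{1/2}$, it is within $2k^3\sqrt\epsilon$ of $W$. ∎

## 6 Conclusion

We showed that almost-orthogonal image convolutions are more than perturbations of orthogonal ones. Already for real $3\times3$ kernels, there are channel-doubling AOL layers of arbitrarily small defect that keep a fixed distance from all orthogonal layers of their shape. The cause is a conservation law that exact orthogonality imposes, and that a wide layer can evade by spreading a small error over its channels. Nothing of this kind happens for fully-connected layers or one-dimensional convolutions.

Our proof splits the outputs into two square blocks. It therefore does not cover other channel ratios, and the case $c_O=c_I$ is the most interesting one left open.

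## A Appendix

### A.1 Proof of Lemma 2

We add one more item to the list (R1)–(R4):

- **(R5)** $\tilde G_0(w)$ for $|w|\le1$ with $\operatorname{Re}w^m\le\frac18$, and $\tilde G_d(w)$ for $|w|\le1$ with $\operatorname{Re}w^m\ge-\frac18$.

Invertibility of these matrices is exactly the claim about $Z_0$ and $Z_d$.

It suffices to show that, for the kernel $P$ in (2), all matrices in (R1)–(R5) have smallest singular value at least $1/50$. To see this, note that each of them depends linearly on the kernel. By the maximum principle, applied in $1/z$ for (R4), its spectral norm at the stated points is at most the norm of the kernel. Since $\eta\le5/16$, we have $W=\lambda P$ with $\lambda>0.87$. For $\|U-W\|\le1/100$, all the smallest singular values are then at least
$$\frac{0.87}{50}-\frac1{100}>\frac1{150}.$$
Direct sums of copies do not change smallest singular values, so we may take $r=1$.

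*Scalar bounds.* On the unit circle, $0.1\le|h_i|^2\le0.9$. The maximum principle for $h_i$ and for $1/h_i$ gives
$$0.3\le|h_i(v)|\le1\qquad\text{for }|v|\le1,\quad 0\le i\le n.\tag{10}$$

From the definition of $p_i$ we get the polynomial identity
$$64\,h_i(v)h_i^\#(v)=\pm\big(4-10s_iv+\nu_iv^2-10s_iv^3+4v^4\big),\qquad\nu_i\in\{21,-43\}.$$
For $|v|\le1/20$ the right side has modulus at least $3.39$. Together with (10), this gives
$$|h_i^\#(v)|\ge0.05\qquad\text{for }|v|\le\tfrac1{20}.\tag{11}$$

On the same small disc, $8a$ and $8b$ are within $0.11$ of $4$, while $8a^\#$ and $8b^\#$ are within $0.11$ of $1$. Hence
$$\Big|\frac ab\Big|,\ \Big|\frac ba\Big|,\ \Big|\frac{a^\#}{b^\#}\Big|,\ \Big|\frac{b^\#}{a^\#}\Big|\ \le\ \frac{1.11}{0.89}<\frac54\qquad\text{for }|v|\le\tfrac1{20}.\tag{12}$$

Finally, $2a^\#(v)=(v-\frac14)^2+\frac3{16}$. Writing $v-\frac14=x+\mathrm iy$, we find
$$|2a^\#(v)|^2=\big(x^2+y^2-\tfrac3{16}\big)^2+\tfrac34x^2.$$
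Since $b^\#(v)=a^\#(-v)$, it follows that
$$|a^\#(v)|\ge\tfrac{\sqrt3}{32}\quad\text{if }\operatorname{Re}v\le\tfrac18,\qquad\qquad|b^\#(v)|\ge\tfrac{\sqrt3}{32}\quad\text{if }\operatorname{Re}v\ge-\tfrac18.\tag{13}$$

*Condition (R1).* We have $F_0=\gamma H_a$ and $F_d=-\sigma H_bS$. By (10), their smallest singular values are at least $0.3\,\sigma>1/50$.

*Conditions (R2) and (R5).* We have
$$\tilde G_0=\sigma\operatorname{diag}(a^\#,h_1,\dots,h_{n-1}),\qquad\tilde G_d=\gamma S^\top\operatorname{diag}(b^\#,h_1,\dots,h_{n-1}).$$
On the unit circle, (10) again gives the bound $0.3\,\sigma$. On the sets in (R5), the bounds (10) and (13) give $\sigma\sqrt3/32>1/50$. Both of these sets contain the disc $|w|\le\rho$, where $|w^m|\le1/20$. This completes (R2) as well.

*Conditions (R3) and (R4).* Applying $\#$ entrywise, the four matrices are, up to transposition,
$$\begin{aligned}F&=\gamma H_a-\sigma z^dH_bS,&\tilde G^\top&=\gamma K_b^\#S+\sigma z^dK_a^\#,\\ z^{-d}G&=\gamma K_bS+\sigma z^{-d}K_a,&z^{-d}\tilde F^\top&=\gamma H_a^\#-\sigma z^{-d}H_b^\#S.\end{aligned}$$
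At the stated points, each has the form
$$\Delta_1\big(\gamma\,\Pi_1+t\,\sigma\,\Delta_1^{-1}\Delta_2\,\Pi_2\big),\qquad|t|\le1.$$
Here $\Pi_1,\Pi_2$ are permutation matrices, and $\Delta_1,\Delta_2$ are diagonal matrices that differ only in their first entry. By (10) and (11), the diagonal entries of $\Delta_1$ have modulus at least $0.05$. By (12), $\|\Delta_1^{-1}\Delta_2\|_{\rm spec}\le5/4$. The smallest singular value is therefore at least
$$0.05\,\Big(\gamma-\frac54\sigma\Big)=0.05\cdot\frac{23}{52}>\frac1{50}.$$
This proves the lemma. ∎
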